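# SHARP ITERATION BOUNDS FOR FEASIBLE PRIMAL-DUAL NEWTON METHODS IN SEMIDEFINITE PROGRAMMING, WITH EXAMPLES FROM COMBINATORIAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst case number of iterations that feasible primal-dual Newton methods need to reduce the duality gap of an $n\times n$ semidefinite program by a factor $e^L$. The methods start on the central path, use the NT or HKM directions, take a common primal and dual step of length at most one, and keep their iterates in a fixed wide neighborhood. The answer is $\sqrt nL$ if the centering parameter may range over $[0,1]$, $nL$ if it is capped by a constant in $(0,1)$, and $nL^2$ if it is zero. For each large $n$, one maximum cut relaxation attains all three bounds for every $L\ge1$. The same program forces $\Omega(\sqrt nL)$ iterations of Alizadeh's potential reduction algorithm from a well-centered start, line searches included. For a constant reduction of the gap, these lower bounds also hold on the Lovász program of a perfect graph. Finally we answer Alizadeh's question about the graphs on which the Narasimhan–Manber bound is hereditarily exact.

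**Key words.** semidefinite programming, interior point methods, lower bounds, long-step methods, maximum cut, perfect graphs

**AMS subject classifications.** 90C22, 90C51, 90C27, 05C17

## 1. Introduction.

Consider the primal and dual semidefinite programs (SDP)

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ X\succeq0\},\qquad \max\{\mathbf b^T\mathbf y:\ S=C-\textstyle\sum_i y_iA_i\succeq0\}\tag{1.1}$$

over symmetric $n\times n$ matrices. Alizadeh [1] extended a potential reduction algorithm from linear programming (LP) to (1.1) and showed that it reduces the duality gap by a factor $e^L$ in $O(\sqrt nL)$ iterations. From this he derived an $\tilde O(\sqrt n)$ time randomized parallel algorithm for maximum cliques in perfect graphs. He also argued that many other LP methods would carry over with their complexity bounds.

For primal-dual methods this was borne out. There are three classical LP bounds: $O(\sqrt nL)$ for short-step and predictor-corrector methods [10], $O(nL)$ for long-step methods [8], and $O(nL^2)$ for affine scaling [13]. They were extended to SDP by Nesterov and Todd [19] and Monteiro [12], by Monteiro and Zhang [15], and by de Klerk, Roos and Terlaky [6], respectively. Long steps are the more successful in practice, so one may suspect that their weaker bound is an artifact of the analysis. Better bounds in wide neighborhoods have been obtained by changing the search direction, as in Li and Terlaky [9].

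Most known lower bounds concern LP. For Newton methods that may step close to the boundary, the best one we know is due to Todd and Ye [23]: a constant reduction of the gap can take $\Omega(n^{1/3})$ iterations. For methods that stay near the central path, Deza, Nematollahi and Terlaky [4] and Mut and Terlaky [17] come close to $\sqrt n$ with redundant Klee–Minty cubes. Bertsimas and Luo [2] showed that $O(\sqrt nL)$ is tight for several LP potential reduction algorithms. Powell [22] showed that Karmarkar's algorithm can need $\Omega(n)$ iterations. In the conic setting, Nesterov and Todd [20] give lower bounds for steps of bounded length in the local norm. Muramatsu and Vanderbei [16] showed that primal-dual affine scaling can converge to a nonoptimal point of a small SDP.

In this article we show that all three classical bounds are sharp for SDP. We consider feasible Newton methods that start on the central path, take equal primal and dual steps, and stay in a fixed wide neighborhood; section 3.1 has the definition. Suppose the centering parameter never exceeds $\bar\sigma$, and put $\beta:=\bar\sigma/(1-\bar\sigma)\in[0,\infty]$. For large $n$ and all $L\ge1$, the worst case number of iterations of the best such method is of order

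$$T(n,L,\beta):=\sqrt n\,L+\frac{nL}{\beta+1/L}.\tag{1.2}$$

The lower bound holds even if all step lengths and centering parameters are chosen with full knowledge of the solution. In particular, the standard long-step method is slower than the short-step method by a factor of order $\sqrt n$ in the worst case.

In our examples, $n-2$ equal eigenvalues press the central path against the curved boundary of a $2\times2$ block. A straight step that removes a fraction $\delta$ of the gap costs this block about $n\delta^2$ in logarithmic determinant, and only centering can repay the loss. Steering the path by repeated constraints is an idea from the LP constructions [4, 22], and trouble near a curved boundary appears in [16, 22]. Our contribution is the accounting in Lemma 3.2, together with examples on which it holds at every accuracy.

In section 2 we present the examples. In section 3 we prove (1.2). In section 4 we treat arbitrary directions near the central path, and Alizadeh's algorithm. In section 5 we draw the consequences for perfect graphs, and we characterize the classes $\mho(k)$, a problem left open in [1].

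**Notation and terminology.** We assume that the $A_i$ are linearly independent. A *pair* $(X,S)$ consists of a primal feasible $X\succ0$ and a dual slack matrix $S\succ0$. Its *gap* is $\Gamma:=X\bullet S=C\bullet X-\mathbf b^T\mathbf y$, which is an affine function of the pair, and $\mu:=\Gamma/n$. The pair is *central* if $XS=\mu I$. If pairs exist, there is exactly one central pair for each $\mu>0$.

A *direction* $d=(dX,dS)$ satisfies $A_i\bullet dX=0$ and $dS\in\operatorname{span}\{A_i\}$. Hence $dX\bullet dS=0$. We write $d\Gamma$ for the change of the gap along $d$.

The *proximity* of a pair is

$$\Psi:=n\ln\mu-\ln\det XS=\sum_{i=1}^n\Big(\frac{\lambda_i(XS)}\mu-1-\ln\frac{\lambda_i(XS)}\mu\Big)\ge0.$$

For $0<\gamma<1$, the *wide neighborhood* $\mathcal N(\gamma)$ is the set of pairs with $\lambda_{\min}(XS)\ge\gamma\mu$. Matrix norms are Frobenius norms, and $J$ is the matrix of all ones.

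## 2. Two semidefinite programs.

**2.1. The programs.** Let $n\ge3$ and $m:=n-1$. Index the coordinates by $0,1,\dots,m$, and put $\mathbf f:=\mathbf e_1+\dots+\mathbf e_m$ and $\mathbf a:=\mathbf e_0+\mathbf f/m$. The first program is

$$\mathrm{CUT}_n:\qquad\min\{\mathbf a\mathbf a^T\bullet X:\ X_{ii}=1\text{ for all }i,\ X\succeq0\}.$$

Up to scaling and an additive constant, this is the maximum cut relaxation of a complete graph in which the edges at vertex $0$ have weight $m$ and the others have weight $1$. The second program is

$$\mathrm{STAR}_n:\qquad\min\{-J\bullet X:\ \operatorname{trace}X=1,\ X_{ij}=0\text{ for }1\le i<j\le m,\ X\succeq0\}.$$

This is the Lovász program [1, (5.8)] for the clique number of the star $K_{1,m}$ with unit weights. Both programs are strictly feasible on the primal and dual sides.

Throughout, the *range* is the interval of gaps $[e^{-L}\Gamma_0,\Gamma_0]$, where

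$$\Gamma_0=1,\ L\ge1\text{ arbitrary, for }\mathrm{CUT}_n;\qquad \Gamma_0=8,\ L=\ln4,\text{ for }\mathrm{STAR}_n.\tag{2.1}$$

**2.2. The core.** Call a matrix *invariant* if permuting the indices $1,\dots,m$ leaves it unchanged. These permutations preserve both programs, so central pairs are invariant. An invariant symmetric matrix maps the plane $E:=\operatorname{span}\{\mathbf e_0,\mathbf f\}$ into itself and is a multiple of the identity on $E^\perp$. We call its restriction to $E$ its *core* and mark it with a hat.

For an invariant pair, let $\ell_1,\ell_2$ be the eigenvalues of $\hat X\hat S/\mu$. They are two of the eigenvalues of $XS/\mu$. Define

$$g:=\hat X\bullet\hat S,\qquad\rho:=\ell_1+\ell_2=ng/\Gamma,\qquad\pi:=\ell_1\ell_2.$$

For an invariant direction $d$, let $\epsilon_1,\dots,\epsilon_4$ be the eigenvalues of $\hat X^{-1}d\hat X$ and $\hat S^{-1}d\hat S$, which are real. Put

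$$|d|_X^2:=\operatorname{trace}(\hat X^{-1}d\hat X)^2,\qquad|d|_S^2:=\operatorname{trace}(\hat S^{-1}d\hat S)^2,\qquad|d|^2:=|d|_X^2+|d|_S^2=\sum_j\epsilon_j^2.$$

None of these quantities changes under a scaling $\hat X\to R\hat XR^T$, $\hat S\to R^{-T}\hat SR^{-1}$. We may therefore compute them from the matrices of the two quadratic forms in any pair of dual bases of $E$.

The next lemma says that the core alone limits progress.

LEMMA 2.1. *In either program, at an invariant pair with gap in the range, every invariant direction satisfies*

$$\Big(\frac{d\Gamma}\Gamma\Big)^2\le\frac{100\,\rho}n\,|d|^2.\tag{2.2}$$

*Proof.* We must show that $(d\Gamma)^2\le100\,g\,\Gamma|d|^2$. Let $U\succ0$, $Z$ and $H$ be symmetric $2\times2$ matrices with $Z\bullet U=0$. Then $U^{1/2}ZU^{1/2}$ has trace zero, so its squared norm is $-2\det Z\det U$. By the Cauchy–Schwarz inequality,

$$(Z\bullet H)^2\le-2\det Z\,\det U\;\operatorname{trace}(U^{-1}H)^2.\tag{2.3}$$

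For $\mathrm{CUT}_n$ use the basis $(\mathbf e_0,\mathbf f/m)$ for $X$ and the dual basis $(\mathbf e_0,\mathbf f)$ for $S=\mathbf a\mathbf a^T-\operatorname{Diag}(\mathbf y)$. Then

$$\hat X=\begin{pmatrix}1&x\\x&t\end{pmatrix},\qquad\hat S=\begin{pmatrix}p&1\\1&q\end{pmatrix},$$

with $p=1-y_0$ and $q=1-my_1$. On $E^\perp$ the matrix $S$ equals $-y_1I$, so $q>1$. We have $\Gamma=P+D$, where $P:=1+2x+t$ and $D:=p+q-2$ are positive. Since $\Gamma\le1$, we have $q\le3$.

From $\hat X\succeq\operatorname{Diag}(0,\det\hat X)$ and $\hat S\succeq\operatorname{Diag}(\det\hat S/q,0)$ we get $\det\hat X\le g$ and $\det\hat S\le3g$. Apply (2.3) to $(U,H)=(\hat X,d\hat X)$ and $(\hat S,d\hat S)$ with, respectively,

$$Z=\begin{pmatrix}1-P&1\\1&1\end{pmatrix}\qquad\text{and}\qquad Z=\begin{pmatrix}1&-1-D/2\\-1-D/2&1\end{pmatrix}.$$

This gives $(dP)^2\le2Pg|d|_X^2$ and $(dD)^2\le6(D+D^2/4)g|d|_S^2\le8Dg|d|_S^2$. Hence $(d\Gamma)^2\le8g\Gamma|d|^2$.

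For $\mathrm{STAR}_n$ use $(\mathbf e_0,\mathbf f)$ for $X$ and $(\mathbf e_0,\mathbf f/m)$ for $S$. A dual slack matrix has a constant diagonal, say $p$, and $S_{0i}=-1$ for $i\ge1$. Thus

$$\hat X=\begin{pmatrix}1-t&x\\x&t\end{pmatrix},\qquad\hat S=\begin{pmatrix}p&-1\\-1&q\end{pmatrix},\qquad\Gamma=p-2x.$$

Here $q$ is an average of entries of $S$, so $q\le p$. Since $pq>1$, we have $2\le\operatorname{trace}\hat S\le2p$. Together with $\operatorname{trace}\hat X=1$ this yields

$$\det\hat X\le\lambda_{\min}(\hat X)\le g/2,\qquad\det\hat S\le2p\,\lambda_{\min}(\hat S)\le2pg.$$

Apply (2.3) as before, now with

$$Z=\begin{pmatrix}-2x&1\\1&-2x\end{pmatrix}\qquad\text{and}\qquad Z=\begin{pmatrix}1&p/2\\p/2&0\end{pmatrix}.$$

We obtain $(2\,dx)^2\le g|d|_X^2$ and $(dp)^2\le p^3g|d|_S^2$. Hence $(d\Gamma)^2\le(1+p^3)g|d|^2$. Finally, $|x|\le1/2$ gives $p\le\Gamma+1$, and $1+(\Gamma+1)^3\le100\Gamma$ for $2\le\Gamma\le8$. □

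## 3. Primal-dual Newton methods.

**3.1. The class of methods.** Given a pair and a *centering parameter* $\sigma\in[0,1]$, the Newton direction $(\Delta X,\Delta S)$ is the direction satisfying

$$WM+M^TW=0,\qquad M:=\Delta X\,S+X\,\Delta S+XS-\sigma\mu I.\tag{3.1}$$

We allow three choices of $W\succ0$. The choices $W=S$ and $W=X^{-1}$ give the HKM direction and its dual [5, 7, 12]. The solution of $WXW=S$ gives the NT direction [19]. In each case the direction exists and is unique [15].

A *Newton step* adds $d=\alpha(\Delta X,\Delta S)$ to the pair, where $0\le\alpha\le1$. A *Newton sequence* is a sequence of pairs in $\mathcal N(\gamma)$ that begins at a central pair and proceeds by Newton steps. The choices of $W$, $\sigma$ and $\alpha$ may vary arbitrarily from step to step.

We split the step length into *progress* and *centering*:

$$\delta:=\alpha(1-\sigma),\qquad\kappa:=\alpha\sigma,\qquad\delta+\kappa=\alpha.$$

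A superscript $+$ denotes a value after the step. Equation (3.1) implies $\operatorname{trace}M=0$, so $\mu^+=(1-\delta)\mu$. The restriction $\sigma\le\bar\sigma$ reads $\kappa\le\beta\delta$, and is void for $\beta=\infty$.

**3.2. The lower bound.** By uniqueness, the Newton direction at an invariant pair is invariant. All Newton sequences of our two programs are therefore invariant.

LEMMA 3.1. *A Newton step from an invariant pair in $\mathcal N(\gamma)$ to another pair satisfies*

$$\sum_j\epsilon_j\le\frac{2\kappa}\gamma-2\delta,\tag{3.2}$$

$$(1-\delta)\rho^+\le\Big(1-\delta-\frac\kappa2+\frac{\delta^2}2\Big)\rho+\frac{3\kappa}\gamma.\tag{3.3}$$

*Proof.* Equation (3.1) restricts to $E$. It is preserved by scaling, with $W$ transforming like $S$. Scale so that $\hat X=\hat S=V=\operatorname{Diag}(v_1,v_2)$, where $v_i^2=\mu\ell_i$. Then $\hat W$ is $V$, $V^{-1}$ or $I$; write it as $\operatorname{Diag}(w_1,w_2)$. The entries of (3.1) become

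$$v_i(d\hat X_{ii}+d\hat S_{ii})=\mu(\kappa-\alpha\ell_i),\qquad(w_1v_2+w_2v_1)\,d\hat X_{12}+(w_1v_1+w_2v_2)\,d\hat S_{12}=0.$$

The first relation gives $\sum_j\epsilon_j=\sum_i(\kappa/\ell_i-\alpha)$, which proves (3.2).

The second gives $d\hat X_{12}\,d\hat S_{12}\le0$. Also $d\hat X_{ii}\,d\hat S_{ii}\le(d\hat X_{ii}+d\hat S_{ii})^2/4$. Therefore

$$(1-\delta)\rho^+=\frac{g^+}\mu\le(1-\alpha)\rho+2\kappa+\sum_i\frac{(\kappa-\alpha\ell_i)^2}{4\ell_i}\le\Big(1-\alpha+\frac{\alpha^2}4\Big)\rho+\frac{3\kappa}\gamma.$$

Now (3.3) follows from $\alpha^2/4\le\delta^2/2+\kappa/2$. □

Inequality (2.2) weakens as $\rho$ grows, and the wide neighborhood allows $\rho$ to be of order $n$. The main point of the next proof is that Newton steps cannot make $\rho$ large.

LEMMA 3.2. *Let $n\ge2\cdot10^6\gamma^{-3}$. Consider a Newton sequence for either program in which every step starts at a gap in the range. Then every step has $\delta_k\le1/2$, and*

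$$n\sum_k\delta_k^2\le B\Big(1+\sum_k\kappa_k\Big),\qquad B:=2\cdot10^5\gamma^{-3}.\tag{3.4}$$

*Proof.* First consider one step that starts with $\rho\le50/\gamma$. The new iterate is a pair, so each $\epsilon_j>-1$. By (3.2), each $\epsilon_j\le2/\gamma+3\le5/\gamma$, and hence $|d|\le10/\gamma$. Lemma 2.1 gives

$$|d|^2\ge\gamma n\delta^2/5000.$$

It follows that $\delta^2\le5\cdot10^5/(\gamma^3n)\le1/4$.

For $-1<\epsilon\le5/\gamma$ we have $\epsilon-\ln(1+\epsilon)=\int_0^\epsilon\frac{s}{1+s}\,ds\ge\gamma\epsilon^2/12$. Also $-\ln(1-\delta)\le\delta+\delta^2$. Using (3.2), and then $\gamma^2n\ge2\cdot10^6$, we get

$$\begin{aligned}\ln\frac{\pi^+}\pi&=\sum_j\ln(1+\epsilon_j)-2\ln(1-\delta)\\&\le\frac{2\kappa}\gamma+2\delta^2-\frac{\gamma^2n\delta^2}{60000}\ \le\ \frac{2\kappa}\gamma-10^{-5}\gamma^2n\delta^2.\end{aligned}\tag{3.5}$$

Next we show by induction that $\Theta:=\rho\,\pi^{\gamma/8}$ never exceeds $42/\gamma$. In $\mathcal N(\gamma)$ we have $\pi^{\gamma/8}\ge\gamma^{\gamma/4}\ge0.9$. So this bound implies $\rho\le50/\gamma$, and the estimates above apply to the next step. Initially $\Theta=2$. There are two cases.

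1. If $\rho\le12/\gamma$, then (3.3) and $\delta\le1/2$ give $\rho^+\le5\rho/4+6/\gamma\le21/\gamma$. Since $\pi^+\le(\rho^+/2)^2$ and $(10.5/\gamma)^{\gamma/4}\le2$, we get $\Theta^+\le42/\gamma$.

2. If $\rho>12/\gamma$, then (3.3) gives $\rho^+\le(1-\kappa/4+\delta^2)\rho$. Together with (3.5) this yields
$$\ln\frac{\Theta^+}\Theta\le-\frac\kappa4+\delta^2+\frac\kappa4-\frac{\gamma^3n\delta^2}{8\cdot10^5}\le0.$$

Thus (3.5) holds at every step. Initially $\pi=1$, and at the end $\pi\ge\gamma^2$. Summing (3.5) gives

$$10^{-5}\gamma^2n\sum_k\delta_k^2\le\frac2\gamma\sum_k\kappa_k+2\ln\frac1\gamma,$$

which implies (3.4). □

THEOREM 3.3. *Let $n\ge2\cdot10^6\gamma^{-3}$, and take either program with $\Gamma_0$ and $L$ as in* (2.1). *Suppose a Newton sequence with all $\sigma_k\le\bar\sigma$ starts at the central pair of gap $\Gamma_0$ and reaches a gap of at most $e^{-L}\Gamma_0$ in $N$ steps. Then*

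$$N\ge\max\Big\{\frac{\sqrt n\,L}{\sqrt{8B}},\ \frac{nL}{4B(\beta+1/L)}\Big\}.$$

*In particular, $N=\Omega(T(n,L,\beta))$ for fixed $\gamma$.*

*Proof.* Stop the sequence when it first reaches the target, and put $\Lambda:=\sum_k\delta_k$. Since $-\ln(1-\delta_k)\le2\delta_k$, we have $\Lambda\ge L/2$. By (3.4) and the Cauchy–Schwarz inequality,

$$n\Lambda^2/N\le B\Big(1+\sum_k\kappa_k\Big).$$

The first bound follows from $1+\sum_k\kappa_k\le2N$. For finite $\beta$ we also have $\sum_k\kappa_k\le\beta\Lambda$. Hence $N\ge n\Lambda/(B(\beta+1/\Lambda))$, which gives the second. □

**3.3. The matching upper bound.** The three classical cases of the next theorem are known, and its proof is the standard analysis; compare [6, 12]. We include it to cover all values of $\bar\sigma$.

THEOREM 3.4. *Fix $\gamma\in(0,1)$. For every SDP, every central pair, every $L\ge1$ and every $\bar\sigma\in[0,1]$, some Newton sequence with all $\sigma_k\le\bar\sigma$ reduces the gap by a factor $e^L$ in $O(T(n,L,\beta))$ steps.*

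*Proof.* Let $\theta:=\min\{1/4,1-\gamma\}$, and let $\eta$ be the Euclidean norm of the vector $(\lambda_i(XS)/\mu-1)_i$. We use NT steps and maintain $\eta\le\theta$, which keeps the pairs in $\mathcal N(\gamma)$.

Scale so that $X=S=V$ is diagonal. Then $dX+dS=\kappa\mu V^{-1}-\alpha V$. Since $dX\bullet dS=0$,

$$\|dX\,dS\|\le\tfrac12\|dX+dS\|^2\le\mu(\alpha^2\eta^2+n\delta^2).$$

The symmetric part $H$ of $X^+S^+-\mu^+I$ is $(1-\alpha)(V^2-\mu I)$ plus the symmetric part of $dX\,dS$. Using $\alpha^2\eta^2\le\delta^2+\kappa\eta/2$, we get

$$\frac{\|H\|}{\mu^+}\le\eta+\frac{2n\delta^2-\kappa\eta/2}{1-\delta}.\tag{3.6}$$

For the parameters below, the right side is less than $1$, and it remains so when the step is shortened. So the product of the two matrices is nonsingular along the step, and $(X^+,S^+)$ is a pair. Moreover $(\mu^+\eta^+)^2=\operatorname{trace}(X^+S^+-\mu^+I)^2\le\|H\|^2$, so (3.6) bounds $\eta^+$.

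With constant $\delta$ it suffices to take $\lceil L/\delta\rceil\le2L/\delta$ steps. We have two schedules.

1. Take $\kappa=0$ and $\delta=\theta/(8nL)$. The total growth of $\eta$ is at most $(2L/\delta)\cdot4n\delta^2=\theta$. There are $O(nL^2)$ steps.

2. If $\beta>0$, put $\beta':=\min\{\beta,\sqrt n\}$, $\delta=\theta\beta'/(4n)$ and $\kappa=\beta'\delta$. Then $2n\delta^2=\kappa\theta/2$, so (3.6) preserves $\eta\le\theta$. There are $O(nL/\beta+\sqrt nL)$ steps.

Use the first schedule if $\beta\le1/L$ and the second otherwise. □

## 4. Arbitrary directions and potential reduction.

In this section the pairs need not be invariant. The *average* of a pair is its mean over all permutations of $1,\dots,m$.

LEMMA 4.1. *In either program, the average of a pair of proximity $\Psi$ is an invariant pair with the same gap and with $\rho\le2\Psi+3$.*

*Proof.* The gap is affine and unchanged by the permutations. Since $\ln\det$ is concave, averaging does not increase $\Psi$. Each term of $\Psi$ is nonnegative, and the two core terms satisfy $\ell-1-\ln\ell\ge\ell/2-\ln2$. □

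LEMMA 4.2. *In either program, consider a segment of invariant pairs with gaps in the range, along which $\rho\le R\le n/6400$. Then $\ln\Gamma$ varies by at most $80\sqrt{R/n}$ on the segment.*

*Proof.* Let $d$ be the difference of the endpoints, and let their gaps be $\Gamma\ge\Gamma'$. At the midpoint, adding $\pm d/2$ gives a pair, so $|\epsilon_j|<2$ and $|d|\le4$. Lemma 2.1 at the midpoint gives $1-\Gamma'/\Gamma\le40\sqrt{R/n}\le1/2$. Now use $-\ln(1-s)\le2s$ for $0\le s\le1/2$. □

**4.1. Polygonal paths.** The next theorem allows any search directions and separate primal and dual step lengths. In exchange, the proximity must be bounded along each segment.

THEOREM 4.3. *Let $1\le R\le n/32000$, and take either program with $\Gamma_0$ and $L$ as in* (2.1). *A polygonal path of pairs that crosses the range and satisfies $\Psi\le R$ throughout has at least $\frac1{180}L\sqrt{n/R}$ segments. Conversely, from any central pair of any SDP, a path with $\Psi\le R$ and $\lceil L\sqrt{n/(8R)}\,\rceil$ segments reduces the gap by a factor $e^L$.*

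*Proof.* The averaged path is polygonal and has $\rho\le5R$. Apply Lemma 4.2 to the part of each segment that lies in the range, and note that $80\sqrt5<180$.

For the converse, join the central pairs with parameters $\mu$ and $e^{-\tau}\mu$. By concavity of $\ln\det$, the point at fraction $s$ of this chord has

$$\Psi\le n\big[\ln(1-s+se^{-\tau})+s\tau\big]\le n\tau^2/8.$$

The last inequality is Hoeffding's lemma. Take $\tau=\sqrt{8R/n}$. □

**4.2. Alizadeh's algorithm.** Let $r:=\lceil\sqrt n\rceil$. The potential function of [1] is

$$\psi:=(n+r)\ln\Gamma-\ln\det XS=r\ln\Gamma+\Psi+n\ln n.$$

By Theorem 3.6 and inequality (3.25) of [1], each iteration of the algorithm in figure 3.1 of that paper is of one of two kinds.

1. A *primal iteration* changes only $X$ and does not increase $\psi$.
2. A *dual iteration* changes only $S$. It first moves to a slack matrix with $\Psi\le1$, namely the matrix $S(\underline z_k)$ of [1], and then performs a line search. Neither move increases $\psi$.

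We use nothing else about the algorithm. The following analog of the LP results in [2] therefore remains true if the line searches are replaced by exact minimization of $\psi$ over all $X$ or over all $S$.

THEOREM 4.4. *There is an absolute constant $c>0$ such that the following holds for all large $n$. Take either program with $\Gamma_0$ and $L$ as in* (2.1). *Start from any pair with $\Psi\le1$ and $\Gamma_0\le\Gamma\le n^2$, and perform iterations of the two kinds above. Then reaching a gap of at most $e^{-L}\Gamma_0$ takes at least $c\sqrt nL$ dual iterations.*

*Proof.* Call the starting pair, and the intermediate pair of each dual iteration, a *checkpoint*. A *cycle* runs from a checkpoint to the next one, or to the end of the run. Merge consecutive primal iterations into one move. A cycle then consists of at most three segments, each of which changes only one of the two matrices.

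Consider a cycle whose checkpoint has gap $\Gamma_c$. Since $\psi$ never increases, $\Gamma_c\le e\,n^2$, and the endpoints of the segments satisfy $\Psi\le1+r\ln(\Gamma_c/\Gamma)$. Average the cycle. By Lemma 4.1 the endpoints now satisfy

$$ng=\rho\,\Gamma\le\big(5+2r\ln(\Gamma_c/\Gamma)\big)\,\Gamma.\tag{4.1}$$

On each segment one matrix is fixed, so the left side of (4.1) is affine. The right side is concave. Hence (4.1) holds along the whole averaged cycle.

Call $\ln(\Gamma_0/\Gamma)$ the *depth*, and put $\tau:=3\cdot10^5/\sqrt n$.

Suppose the cycle starts at depth at most $0$. At depths in $[0,1/4]$, (4.1) gives $\rho=O(\sqrt n\ln n)$. By Lemma 4.2 the three segments cover only $o(1)$ of this interval. So the cycle does not reach depth $1/4$.

Suppose instead that it starts at depth $s\in[0,L-\tau]$. At depths in $[s,s+\tau]$, (4.1) gives $\rho\le5+2r\tau\le1.21\cdot10^6$. The three segments cover at most $240\cdot1100/\sqrt n<\tau$ of this interval. So the cycle does not reach depth $s+\tau$.

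Reaching depth $L$ therefore takes at least $(L-1/4)/\tau$ cycles after the first, and each of them begins in a different dual iteration. □

**4.3. Differences between SDP and LP, and limits of the results.**

1. No single linear program can play the role of $\mathrm{CUT}_n$. The predictor-corrector method of [10] generates a Newton sequence in $\mathcal N(1/2)$, and on each LP its gap converges quadratically [24]. The cost of a further digit thus tends to zero on every LP, while on $\mathrm{CUT}_n$ it stays of order $\sqrt n$. The optimal $X$ and $S$ of $\mathrm{CUT}_n$ both have rank one, so strict complementarity fails. Such a failure is known to obstruct superlinear convergence; see Monteiro and Wright [14] for complementarity problems. Theorem 3.3 shows that it can force the full worst case dependence on $n$.

2. One cannot allow both arbitrary directions and the wide neighborhood. On the chord between central pairs with parameters $\mu$ and $\gamma\mu$, convexity of the matrix inverse gives $S\succeq\gamma\mu X^{-1}$. The chord therefore lies in $\mathcal N(\gamma)$, and for fixed $\gamma$, $O(L)$ chords suffice for every SDP.

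3. Theorem 3.3 does not cover infeasible starts, unequal primal and dual steps, corrector terms, or directions other than the three listed. None of our lower bounds covers searches along curves; see [11] for recent work on superlinear methods for SDP. Our examples also do not decide whether the long-step bound is sharp for LP.

## 5. Applications in combinatorial optimization.

**5.1. Maximum cliques in perfect graphs.** The parallel algorithm of [1, Theorem 5.5] computes the clique number by solving the Lovász program until the primal and dual values enclose only one integer. This requires a gap below $2$.

Stars are perfect. On $\mathrm{STAR}_n$ the natural pair $X=I/n$, $S=2nI-J$ has gap $2n-1$ and $\Psi\le\ln2$. Theorems 4.4 and 3.3 give the following.

COROLLARY 5.1. *Fix $\gamma\in(0,1)$, and consider reducing the gap of the Lovász program of $K_{1,n-1}$ to $2$. Alizadeh's algorithm, started at $(I/n,\,2nI-J)$, needs $\Omega(\sqrt n)$ iterations. A Newton sequence in $\mathcal N(\gamma)$, started at the central pair of gap $8$, needs $\Omega(\sqrt n)$ steps. It needs $\Omega(n)$ steps if its centering parameters are at most a constant $\bar\sigma<1$.*

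So the exponent $1/2$ cannot be lowered by a sharper analysis of these methods on perfect graphs, and the standard long-step method is not even sublinear. The corollary concerns these methods only. It is not a lower bound on the parallel complexity of the clique problem.

**5.2. The maximum induced $k$-partite subgraph problem.** Let $\alpha_k(G)$ be the largest order of an induced $k$-colorable subgraph of $G$. Narasimhan and Manber [18] showed that $\alpha_k(G)\le\vartheta_k(G)$, where

$$\vartheta_k(G):=\min\{\lambda_1(M)+\dots+\lambda_k(M):\ M=M^T,\ M_{ij}=1\text{ if }i=j\text{ or }ij\notin E(G)\}.$$

Here $\lambda_1\ge\lambda_2\ge\cdots$. For graphs with at most $k$ vertices we let $\vartheta_k$ be the number of vertices. For larger graphs the minimum is attained, because the trace of $M$ is fixed and so the sublevel sets are bounded. See [3] for recent work on this parameter.

Let $\mho(k)$ be the class of graphs all of whose induced subgraphs satisfy $\alpha_k=\vartheta_k$. Alizadeh [1, section 5.3] noted that his parallel algorithm extends to $\mho(k)$ and asked for a characterization of this class.

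THEOREM 5.2. *For $k\ge2$, a graph belongs to $\mho(k)$ if and only if it is $k$-colorable or complete multipartite.*

*Proof.* Both properties pass to induced subgraphs. For a $k$-colorable graph, $M=J$ shows that $\vartheta_k=\alpha_k$. For a complete multipartite graph, take $M$ block diagonal with a block of ones for each part. Its nonzero eigenvalues are the sizes of the parts, so again $\vartheta_k=\alpha_k$.

For the converse we use the following observation. Let $H$ have more than $k$ vertices and satisfy $\alpha_k(H)=\vartheta_k(H)$, and let $M$ be optimal. Let $F_0$ be the eigenspace of $\lambda_k(M)$, and $F_+$ the sum of the eigenspaces of larger eigenvalues. Suppose that $k$ disjoint nonempty stable sets cover $\alpha_k(H)$ vertices, and let $U$ be the span of their characteristic vectors. The Rayleigh quotient of each such vector is the size of its set. So the trace of $M$ on $U$ is $\lambda_1(M)+\dots+\lambda_k(M)$. The equality case of Fan's theorem [21] then gives

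$$F_+\subseteq U\subseteq F_+\oplus F_0.$$

Consequently, if several such spaces $U$ intersect only in $\mathbf 0$, then $F_+=\{\mathbf 0\}$ and they all lie in $F_0$.

Now let $G\in\mho(k)$ not be $k$-colorable. We proceed in three steps.

1. *$G$ contains a clique of size $k+1$.* Let $H$ be a minimal induced subgraph that is not $k$-colorable. For each vertex $v$, a $k$-coloring of $H-v$ uses all $k$ colors and gives a space $U_v$ whose vectors vanish at $v$. These spaces intersect in $\mathbf 0$, so $F_0$ contains every vector $\mathbf 1-\mathbf e_v$. These vectors span the whole space. Hence $M$ is a multiple of $I$, and $H$ is complete.

2. *A vertex $v$ outside a clique $K$ of size $k+1$ has at most one nonneighbor in $K$.* Suppose it has two, and let $H$ be induced by $K\cup\{v\}$, so that $\alpha_k(H)=k+1$. For each $u\in K$ choose a nonneighbor $u'\ne u$ of $v$ in $K$. Color $H-u$ with the class $\{v,u'\}$ and $k-1$ singletons. The vectors of the resulting space satisfy $x_u=0$ and $x_v=x_{u'}$. These spaces intersect in $\mathbf 0$, so all the color classes have size $\lambda_k(M)$. But sizes $1$ and $2$ both occur, since $k\ge2$.

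3. *$G$ is complete multipartite.* By the first two steps, a vertex outside a maximum clique has exactly one nonneighbor in it. Fix a maximum clique $K$. For $u\in K$ let $V_u$ consist of $u$ and its nonneighbors. These sets partition the vertices. Each $V_u$ is stable, since an edge in it together with $K-u$ would form a larger clique. Finally, let $v\in V_u\setminus K$ and $v'\in V_{u'}\setminus K$ with $u\ne u'$. Then $K-u+v$ is a maximum clique in which $v'$ already has the nonneighbor $u'$. So $v'$ is adjacent to $v$. □

For $k\ge2$, then, no semidefinite program is needed to find the vertex set of a largest induced $k$-partite subgraph of a graph in $\mho(k)$. If the graph is complete multipartite, take its $k$ largest parts (all of them, if there are fewer). Otherwise take all its vertices.
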